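# The Price of Faithful Coefficients in Clusterwise Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Clusterwise linear regression with a learned router promises black-box accuracy from $K$ linear experts whose coefficients can be read as local effects. We determine when both promises can be kept. For every real-analytic regression function on a cube, we find, up to constants, the number of experts needed for prediction error $\varepsilon$ and gradient error $\delta$, with no restriction on the router. If the Hessian has rank $r\ge3$, this number is $\delta^{-r}(1+\delta^2/\varepsilon)$. Consequently, no model within a constant factor of the best accuracy recovers the local effects, however large $K$ is. Rank at most two is exactly the condition under which both goals are attainable. The cause is a product law: the number of experts needed to describe the gradient multiplies the number needed to describe the value. For well-conditioned problems in $p$ dimensions, the clusters of a near-optimal model explain only an $O(1/p)$ fraction of the variance of the gradient, uniformly in $K$. This bound is tight.

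## 1 Introduction

Clusterwise Linear Regression (CLR) predicts with one of $K$ affine functions. Covariate-guided CLR (CG-CLR; Anonymous) makes this choice for an unseen input by rounding the prediction of a neural proxy to the nearest expert. Its authors present $K$ as a dial between simplicity and flexibility. They recover the true coefficients of piecewise-linear surfaces, and they interpret the fitted coefficients on real data.

Real regression functions are rarely piecewise linear. This leaves open a question behind the whole approach: *when the data are not generated by $K$ linear models, do the coefficients of an accurate model describe the local behavior of the regression function?*

A flexible router allows accurate models with meaningless coefficients, since it can round a black-box prediction to one of $K$ constants. One might expect such models to be suboptimal, because they waste the slopes. We show that, once the regression function curves in three directions, every near-optimal model has this defect.

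Our main contributions are:

- **The complete frontier.** Theorem 3.2 gives the order of the number of experts for every pair $(\varepsilon,\delta)$ and every analytic regression function. There are three regimes, determined by the rank and signature of the Hessian.
- **A threshold for interpretability.** Near-optimal accuracy forces correct coefficients, permits them, or excludes them. Corollary 3.3 says which.
- **A product law.** Theorem 3.4 shows, without analyticity, that the two costs multiply, up to factors polynomial in the dimension.
- **A tight high-dimensional bound.** By Theorem 3.5, explaining a fraction $R^2$ of the variance of the gradient inflates the error by a factor exponential in $pR^2$, for every $K$.

## 2 Related Works

**Clusterwise linear regression** Pal et al. (2022) and Ghosh & Mazumdar (2024) analyze the agnostic min-loss. CG-CLR and interpretable mixtures of experts (Ismail et al., 2023) learn a response-free router. The available guarantees concern the risk or the distance to a loss minimizer. They do not say what that minimizer represents. Brusco et al. (2008) warned that a good CLR fit can come from clustering the response rather than from the regressions.

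**Piecewise linear approximation** On simplicial meshes, $K$ affine pieces typically give error $K^{-2/p}$ (Cohen & Mirebeau, 2011), and the treatment of saddles affects the constant (Atariah et al., 2015). Dar (2025) applies high-rate quantization theory to constant experts. He et al. (2026) give approximation bounds for parametric gates.

**Faithfulness of explanations** Jethani et al. (2021) showed that a learned feature selector can encode the prediction. Bhattacharjee & von Luxburg (2024) give an example in which accurate linear explanations on balls have exponentially small mass. Alvarez-Melis & Jaakkola (2018) and Hammer et al. (2026) regularize instance-wise coefficients toward local fidelity. Ahuja et al. (2018) split the range of a black box and then cluster the covariates. Our product construction has the same two-stage form.

**Limitations** The mesh results constrain the shape of the clusters. The results on encoding show that an accurate model *can* be unfaithful. To our knowledge, no earlier result determines the joint cost of accuracy and faithfulness for arbitrary routers, or shows that accurate linear experts *must* be unfaithful for every $K$.

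## 3 Method

### 3.1 Problem formulation

**Setting** Let $X\in\mathbb R^p$ and $f(x)=\mathbb E[Y\mid X=x]$. A *$K$-expert model* consists of affine functions $\ell_j(x)=w_j^\top x+b_j$ and a measurable router $z:\mathbb R^p\to\{1,\dots,K\}$. Each cluster reports a vector $v_j$ of local effects, normally $v_j=w_j$. The *prediction error* $\varepsilon$ and *gradient error* $\delta$ are given by

$$\varepsilon^2=\mathbb E\big(f(X)-\ell_{z(X)}(X)\big)^2,\qquad \delta^2=\mathbb E\big|\nabla f(X)-v_{z(X)}\big|^2 .$$

Thus $\varepsilon^2$ is the excess risk over the Bayes predictor. All our constructions use $v_j=w_j$. All our lower bounds hold for **arbitrary** $v_j$, so refitting the explanations after training cannot evade them.

**Expert counts** Let $K(\varepsilon,\delta)$ be the least number of experts that attains errors at most $\varepsilon$ and $\delta$. Let $\varepsilon_K^\star$ be the infimum of the prediction error over $K$-expert models. A model is *$A$-optimal* if $\varepsilon\le A\varepsilon_K^\star$.

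For the product law we allow a failure probability $\alpha$. Let $K_\alpha(\varepsilon,\delta)$ be the least $K$ for which $|f-\ell_z|\le\varepsilon$ and $|\nabla f-v_z|\le\delta$ hold together with probability at least $1-\alpha$. Let $Q_\alpha(\delta)$ be the least size of a set $S\subset\mathbb R^p$ with $\mathbb P(\operatorname{dist}(\nabla f(X),S)>\delta)\le\alpha$. This is the cost of the explanations alone.

**Relation to CG-CLR** The population objective of CG-CLR equals the Bayes risk, plus $\varepsilon^2$, plus a nonnegative alignment term. An unrestricted proxy can output the coefficients of the best expert, which makes the last term zero. Hence any solution whose excess objective is within a factor $A^2$ of this unrestricted optimum is $A$-optimal.

### 3.2 Implementation details

Given accurate proxies $\hat f$ and $\hat g$ for the value and the gradient, one change to the alignment loss targets any point of the frontier. In the spirit of Sobolev training (Czarnecki et al., 2017), route $x$ to the minimizer of

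$$c_j(x)=\frac{(\hat f(x)-\ell_j(x))^2}{\varepsilon^2}+\frac{|\hat g(x)-w_j|^2}{\delta^2}.$$

**Proposition 3.1 (Gradient alignment).** *Suppose $\|\hat f-f\|_2\le\varepsilon$, $\|\hat g-\nabla f\|_2\le\delta$ and $K\ge K(\varepsilon,\delta)$. If the experts minimize $\mathbb E\min_jc_j(X)$ within a factor $\Gamma^2$, the two errors are at most $\sqrt2(2\Gamma+1)\varepsilon$ and $\sqrt2(2\Gamma+1)\delta$.*

*Proof.* Give pairs $(a,b)$ the norm $(\mathbb Ea^2/\varepsilon^2+\mathbb E|b|^2/\delta^2)^{1/2}$. Both the proxy and some $K$-expert model lie within $\sqrt2$ of $(f,\nabla f)$. The fitted model therefore lies within $2\sqrt2\,\Gamma$ of the proxy. Apply the triangle inequality once more. □

### 3.3 Theoretical analysis

**Key assumptions** Each theorem uses only one of the following.

**Assumption 1 (Analytic).** $X$ has a density on $\Omega=[0,1]^p$ that is bounded above and away from zero. The function $f$ is real-analytic on a neighborhood of $\Omega$ and is not affine.

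Let $r$ be the maximal rank of $\nabla^2f$ on $\Omega$. We call $f$:

- *curved* if $\nabla^2 f$ somewhere has two nonzero eigenvalues of the same sign, which is automatic when $r\ge3$;
- a *saddle* if $r=2$ and $f$ is not curved;
- *developable* if $r=1$.

**Assumption 2 (Smooth).** $X$ has a positive density $\rho$ on $\Omega$. For some $L\ge1$, the maps $\log\rho$, $\nabla f$ and $\nabla^2f$ are $L$-Lipschitz, the last in operator norm.

A point is *$m$-curved* if its Hessian has two eigenvalues $\ge m$ or two eigenvalues $\le-m$. Let $\alpha_m$ be the probability that $X$ is not $m$-curved.

**Assumption 3 (High-dimensional).** $X$ has density $e^{-\Psi}$ on $\mathbb R^p$, where $\Psi\in C^2$ and $I\preceq\nabla^2\Psi\preceq\beta I$. Also $f\in C^2$, $\|\nabla^2f\|\le L$, and for some $s>0$,
$$\sup_{w}\ \mathbb E|\nabla f(X)-w|^{-8}\le s^{-8}.$$

We put $\kappa=L\sqrt p/s$. For standard Gaussian $X$ and large $p$, one can take $\kappa=O(1)$ for well-conditioned strongly convex functions, for well-conditioned quadratics of any signature, and for $\sum_i\cos x_i$ (Appendix C.3).

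**The frontier** Define

$$\mu(\varepsilon,\delta)=\begin{cases}\min\{\delta,\sqrt\varepsilon\}&\text{if $f$ is developable},\\ \varepsilon\log(1+\delta^2/\varepsilon)&\text{if $f$ is a saddle},\\ \delta^{r-2}\min\{\delta^2,\varepsilon\}&\text{if $f$ is curved}.\end{cases}$$

**Theorem 3.2 (Accuracy–faithfulness frontier).** *Under Assumption 1, for all $0<\varepsilon\le1$ and $0<\delta\le\infty$,*
$$K(\varepsilon,\delta)\asymp\frac1{\mu(\varepsilon,\min\{\delta,1\})},$$
*with constants depending only on $f$ and the law of $X$. In particular, $\varepsilon_K^\star$ has order $K^{-2}$, $(K\log K)^{-1}$ and $K^{-1}$ in the three respective cases.*

**Corollary 3.3 (When accurate models are faithful).** *Let Assumption 1 hold.*

1. *If $f$ is developable or a saddle, then for fixed $A$ and $K\to\infty$, every sequence of $A$-optimal models satisfies $w_{z(X)}\to\nabla f(X)$ in probability.*
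2. *If $f$ is curved and $r=2$, some $O(1)$-optimal models have $\delta=O(K^{-1/2})$, and others have all slopes zero.*
3. *If $r\ge3$, there is $c>0$ such that, for every $K$ and $A\ge1$, every $A$-optimal model satisfies*
$$\mathbb P\big(|\nabla f(X)-v_{z(X)}|>cA^{-1/(r-2)}\big)\ge c.$$

Part 3 is local. For bounded $f$, its proof needs only one point of Hessian rank $r\ge3$ near which $f$ is $C^2$ and the density is bounded above and below.

**The product law** One might hope that experts added for accuracy would also sharpen the explanations, so that the larger of the two costs would pay for both. In fact the costs multiply.

**Theorem 3.4 (Product law).** *Let Assumption 2 hold. Let $\varepsilon,\delta,\eta>0$ and $0<\tau\le m\le1$, and suppose $\alpha'=\alpha+\alpha_m+\eta<1$. With an absolute constant $c>0$,*

$$\frac{c\,\eta\, m\tau^2}{p^2L^2\,\varepsilon}\;Q_{\alpha'}(\delta+\tau)\ \le\ K_\alpha(\varepsilon,\delta)\ \le\ \Big\lceil\frac{\delta\sqrt p+Lp}{2\varepsilon}\Big\rceil Q_\alpha(\delta).$$

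*If $\nabla^2f\succeq mI$ on $\Omega$, the factor on the right can be replaced by $\lceil\delta^2/(4m\varepsilon)\rceil$.*

**High dimension** Let $V=\mathbb E|\nabla f-\mathbb E\nabla f|^2$. The fraction of this variance that a model explains is $R^2=1-\delta^2/V$. Reporting the average gradient for every input gives $R^2=0$.

**Theorem 3.5 (Exponential price of faithfulness).** *Under Assumption 3, there are absolute constants $c,C>0$ such that every $K$-expert model satisfies*

$$\varepsilon\ \ge\ \frac{c}{\beta\kappa^2}\cdot\frac{L\sqrt p}{K}\,\exp\Big(\frac{V-\delta^2}{12L^2}\Big),\qquad\text{whereas}\qquad\varepsilon_K^\star\le\frac{CL\sqrt p}{K}.$$

*Hence, for every $K$, every $A$-optimal model has*

$$R^2\le\frac{12\kappa^2\log(C\beta\kappa^2A)}{p}.$$

We may choose $v_j=\mathbb E[\nabla f\mid z=j]$. The theorem then says that the gradient varies almost as much within the clusters as it does over the whole population.

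## 4 Evaluation

We test the sharpness of the bounds on three solvable examples.

**Additive models** Let $X$ be uniform on $\Omega$ and $f(x)=\sum_i\varphi(x_i)$, where $\varphi\in C^3[0,1]$ is not affine. Let $\mathcal R$ be the squared-error rate–distortion function of $\varphi'(X_1)$. For $D>0$, $\theta\ge0$ and $0<\alpha<1$,

$$\lim_{p\to\infty}\frac1p\log K_\alpha\big(e^{-\theta p},\sqrt{pD}\big)=\theta+\mathcal R(D).$$

Indeed, $L$ does not depend on $p$, and $\alpha_m\to0$ for a small fixed $m$. The source coding theorem with its strong converse gives $p^{-1}\log Q_\alpha(\sqrt{pD})\to\mathcal R(D)$ for all $\alpha\in(0,1)$ (Kieffer, 1991). Apply Theorem 3.4 with $\tau=m$ and use the continuity of $\mathcal R$. The product law thus gives the exact exponent.

**Tightness of the $1/p$ bound** Let $X\sim N(0,I_p)$ with $p\ge9$, and let $f=|x|^2/2$. For $k\le p$, use the slope
$$w(x)=\sqrt{2/\pi}\,(\operatorname{sgn}x_1,\dots,\operatorname{sgn}x_k,0,\dots,0).$$
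This gives $R^2=2k/(\pi p)$. The residual $f-w^\top X$ is a sum of independent terms and has centered $L^4$ norm $O(\sqrt p)$. By Pierce's lemma (Appendix C), $n$ intercepts quantize it with error $O(\sqrt p/n)$. The model has $K=2^kn$ experts. Theorem 3.5 with $v_j=0$ gives $\varepsilon_K^\star\ge c\sqrt p/K$, so the model is $O(2^k)$-optimal. The order $\log(A)/p$ is therefore attained.

**Slopes can be worth nothing** In the next example, slopes do not even improve the leading constant.

**Proposition 4.1.** *Let $X\sim N(0,I_p)$ with $p\ge3$, let $f=|x|^2$, and let $q$ be the $\chi^2_p$ density. Then*
$$K^2(\varepsilon_K^\star)^2\to\frac1{12}\Big(\int q^{1/3}\Big)^3,$$
*and this limit is attained by models whose slopes are all zero.*

## 5 Conclusion

When the Hessian has rank at least three, near-optimal accuracy and correct coefficients are incompatible at every model size. Faithfulness must be specified in the objective, and Theorems 3.2, 3.4 and 3.5 give its cost.

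These are population results. They are consistent with the recovery of exactly piecewise-linear functions. When estimation error dominates, $A$ can be large and the bounds leave room for faithful coefficients. Accuracy still does not certify them, since rounding a bounded proxy to $K$ constants adds only $O(1/K)$ to its error.

## 6 Reproducibility Statement

No numerical experiments are used. Appendix A proves Theorem 3.2 and Corollary 3.3. Appendices B, C and D prove Theorem 3.4, Theorem 3.5 and Proposition 4.1.

## A The Frontier

In this appendix, constants may depend on $f$ and the law of $X$. The function $\mu$ is nondecreasing in each argument. It changes by a bounded factor when its arguments do.

### A.1 The volume served by one expert

The next two lemmas are sublevel-set estimates of a classical kind (cf. Carbery et al., 1999). We prove the forms we need.

**Lemma A.1.** *Let $F$ be continuous and $m$-strongly convex on a compact convex set $D\subset\mathbb R^2$. Then $\{x\in D:|F(x)|\le\varepsilon\}$ has area at most $8\pi\varepsilon/m$.*

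*Proof.* Let $x_*$ minimize $F$, and let $a(t)$ be the area of $S_t=\{F\le F(x_*)+t\}$. Since $F(x)\ge F(x_*)+m|x-x_*|^2/2$, we have $a(t)\le2\pi t/m$. For $0\le t'<t$, convexity gives $x_*+(t'/t)(S_t-x_*)\subset S_{t'}$. Hence
$$a(t)-a(t')\le\big(1-(t'/t)^2\big)a(t)\le4\pi(t-t')/m .$$
Apply this to a band of height $2\varepsilon$. □

**Lemma A.2.** *Let $f$ be $C^2$ near $x_0$, with $\nabla^2f(x_0)$ of rank $r\ge1$. Define $\mu$ by the rank and signs of this matrix. There is a cube $B$ centered at $x_0$ such that, for all affine $\ell$, all $v$, and all $\varepsilon>0$, $0<\delta\le\infty$,*
$$\operatorname{vol}\{x\in B:|f-\ell|\le\varepsilon,\ |\nabla f-v|\le\delta\}\le C\mu(\varepsilon,d),\qquad d=\min\{\delta,1\}.$$

*Proof.* Use an orthonormal eigenbasis of $\nabla^2f(x_0)$, with the nonzero eigenvalues first. In the curved case let the first two have the same sign. Let $m$ be the least modulus of a nonzero eigenvalue. Choose a coordinate cube $B$ on which $\|\nabla^2f-\nabla^2f(x_0)\|\le m/2$.

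Fix the last $p-r$ coordinates, and write $y$ for the first $r$. Let $S$ be the resulting slice of the set in question, and put $F=f-\ell$. By Fubini it suffices to bound the measure of $S$. Within the slice,
$$|\nabla_yf(y)-\nabla_yf(y')|\ge\tfrac m2|y-y'|.\tag{1}$$
So $S$ has diameter $O(d)$ and measure $O(d^r)$.

*Curved case.* The coordinates $y_3,\dots,y_r$ range over a box of volume $O(d^{r-2})$. Once they are fixed, Lemma A.1 applies to $F$ or $-F$. This gives $O(d^{r-2}\varepsilon)$.

*Developable case.* Here $|F''|\ge m/2$. The set $\{|F'|\le\sqrt\varepsilon\}$ has length $O(\sqrt\varepsilon)$. Its complement consists of at most two intervals, and $\{|F|\le\varepsilon\}$ has length at most $2\sqrt\varepsilon$ in each.

*Saddle case.* If $d^2\le\varepsilon$, the bound $O(d^2)$ suffices. Otherwise cover $S$ by its intersections with the following sets:

- the core $\{|\nabla_yF|\le\sqrt\varepsilon\}$;
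- the shells $\{\lambda/2<|\nabla_yF|\le\lambda\}$, for $\lambda=d,d/2,\dots$ exceeding $\sqrt\varepsilon$;
- the exterior $\{|\nabla_yF|>d\}$, for which we set $\lambda=d$.

The core has area $O(\varepsilon)$ by (1). Every other piece has diameter $O(\lambda)$, and at each of its points $|\partial_iF|>\lambda/4$ for $i=1$ or $i=2$. Along a line in direction $i$, the function $F$ is convex or concave. So $\{|\partial_iF|>\lambda/4,\ |F|\le\varepsilon\}$ has length at most $16\varepsilon/\lambda$ on that line. Each piece therefore has area $O(\varepsilon)$, and there are $O(\log(1+d^2/\varepsilon))$ pieces. □

**Lower bound in Theorem 3.2.** By analyticity, points of rank $r$ are dense. Having two nonzero eigenvalues of one sign is an open condition. So some interior point $x_0$ has the rank and type of $f$.

Take $B\subset\Omega$ as in Lemma A.2. Put $\pi_0=\mathbb P(X\in B)>0$ and $T=2/\sqrt{\pi_0}$. By Markov's inequality, each of the events $|f-\ell_z|>T\varepsilon$ and $|\nabla f-v_z|>T\delta$ has probability at most $\pi_0/4$. A union bound over the experts gives $\pi_0/2\le CK\mu(\varepsilon,\min\{\delta,1\})$. □

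### A.2 A net of tangent planes

Choose $\delta_0\le1$ so that $f$ is analytic near the closed $4\delta_0$-neighborhood $\Omega^+$ of $\Omega$. The Hessian has rank at most $r$ on $\Omega^+$. Call a point *regular* if the rank equals $r$; almost every point is regular. Let $\ell_y$ be the tangent affine function of $f$ at $y$, and let $N_x=\ker\nabla^2f(x)$. The following fact is classical (Hartman & Nirenberg, 1959).

**Lemma A.3.** *If $x$ is a regular interior point of $\Omega^+$, then $\ell_y=\ell_x$ for all $y\in(x+N_x)\cap\Omega^+$.*

*Proof.* By the constant rank theorem, $\nabla f$ maps a neighborhood of $x$ onto an $r$-dimensional manifold $M$, with connected fibers of dimension $p-r$. Let $y$ lie in the fiber through $x$. Since the Hessian is symmetric, the tangent space of the fiber at $y$ is
$$\ker\nabla^2f(y)=(\operatorname{im}\nabla^2f(y))^\perp=(T_{\nabla f(x)}M)^\perp=N_x .$$
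So the fiber is an open piece of $x+N_x$. By analyticity, $\nabla f$ is constant on the convex set $(x+N_x)\cap\Omega^+$. Hence so is $\ell_y$. □

For regular $x\in\Omega$, let $D_x$ be the ball of radius $2\delta_0$ about $x$ in $x+N_x$. Put $g_x(y)=\ell_y(x)-f(x)$, so that $\nabla g_x(y)=\nabla^2f(y)(x-y)$. By Lemma A.3, both $g_x$ and $\nabla g_x$ vanish on $(x+N_x)\cap\Omega^+$. The derivatives of $g_x$ up to order three are bounded uniformly in $x$. Thus, for $u\in D_x$ and $y\in\Omega^+$,
$$|\ell_y(x)-f(x)|\le C|y-u|^2,\qquad|\nabla f(y)-\nabla f(x)|\le C|y-u|.\tag{2}$$

**Lemma A.4.** *For $\delta\le\delta_0$, there are $O(\delta^{-r})$ experts such that, at every regular $x\in\Omega$, one of them has value error at most $C\delta^2$ and slope error at most $C\delta$.*

*Proof.* The $\delta$-neighborhood of each $D_x$ lies in $\Omega^+$ and has volume at least $c\delta^r$. Take a maximal disjoint family of these neighborhoods, with base points $x_i$. It has $O(\delta^{-r})$ members. For any regular $x\in\Omega$, maximality gives $i$, $u\in D_x$ and $y\in D_{x_i}$ with $|y-u|\le2\delta$. Since $\ell_y=\ell_{x_i}$, the claim follows from (2). □

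### A.3 Upper bound in Theorem 3.2

After rescaling by constants, it suffices to take $\delta\le\delta_0$ and attain errors $O(\varepsilon)$ and $O(\delta)$ with $O(1/\mu(\varepsilon,\delta))$ experts.

*Developable case.* Apply Lemma A.4 at scale $\min\{\delta,\sqrt\varepsilon\}$.

*Curved case.* Apply Lemma A.4 at scale $\delta$. Replace each expert by $O(1+\delta^2/\varepsilon)$ copies, with intercept shifts forming an $\varepsilon$-net of $[-C\delta^2,C\delta^2]$.

*Saddle case.* Lemma A.4 suffices if $\delta^2\le\varepsilon$, so assume $\varepsilon<\delta^2$. We claim that, for regular $x\in\Omega$ and $0<t\le\delta^2$,
$$\operatorname{vol}\{y\in\Omega^+:|g_x(y)|\le Ct,\ |\nabla f(y)-\nabla f(x)|\le C\delta\}\ge c\,\mu(t,\delta),\tag{3}$$
with constants independent of $x$.

Fix $u\in D_x$. For $y$ near $x$, let $\Pi(y)$ be the orthogonal projection onto $N_y$, which depends smoothly on $y$. Put $\Phi(y)=y+\Pi(y)(u-x)$. Then $\Phi(x)=u$, and $g_x\circ\Phi=g_x$ near $x$ by Lemma A.3. Differentiating twice and using $\nabla g_x(u)=0$ gives
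$$D\Phi(x)^\top\,\nabla^2g_x(u)\,D\Phi(x)=\nabla^2g_x(x)=-\nabla^2f(x).$$
Hence $\nabla^2g_x(u)$ is indefinite. It also annihilates $N_x$, because $\nabla g_x$ vanishes along $x+N_x$. So the plane $N_x^\perp$ has an orthonormal basis $e,e'$ with $e^\top\nabla^2g_x(u)e=0$. For $|a|,|b|\le\delta$, Taylor's theorem gives
$$|g_x(u+ae+be')|\le C(|ab|+b^2+|a|^3).$$

Let $a_0=\min\{\delta,t^{1/3}\}$, and consider the region $|a|\le a_0$, $|b|\le t/(\sqrt t+|a|)$. There $|g_x|\le3Ct$, and the slope condition in (3) holds by (2). Since $a_0/\sqrt t\ge(\delta^2/t)^{1/6}$, the region has area
$$4t\log(1+a_0/\sqrt t)\ge\tfrac23\,t\log(1+\delta^2/t).$$
Integrating over $u\in D_x$ proves (3).

Now take the $O(\delta^{-2})$ experts of Lemma A.4. Add the tangent functions at $n=\lceil1/\mu(\varepsilon,\delta)\rceil$ independent uniform points of $\Omega^+$. Since $\mu(\varepsilon,\delta)\le\delta^2$, there are $O(n)$ experts in total. Route $x$ to the most accurate expert among those with slope error at most $C\delta$ at $x$. Its absolute value error $U(x)$ is at most $C\delta^2$.

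For $\varepsilon\le t\le\delta^2$ we have
$$\log(1+\delta^2/\varepsilon)\le\log(1+\delta^2/t)+\log(t/\varepsilon)\le C\sqrt{t/\varepsilon}\,\log(1+\delta^2/t),$$
so $n\mu(t,\delta)\ge c\sqrt{t/\varepsilon}$. By (3), $\mathbb P(U(x)>Ct)\le e^{-c\sqrt{t/\varepsilon}}$ over the random experts. Integrating this tail gives $\mathbb EU(x)^2\le C\varepsilon^2$, uniformly over regular $x$. By Fubini, some realization has prediction error $O(\varepsilon)$.

The rates for $\varepsilon_K^\star$ follow by taking $\delta=\infty$ in the theorem and inverting. □

### A.4 Proof of Corollary 3.3

*Part 1.* Fix $\tau>0$. Split $\Omega$ into finitely many cubes on which $\nabla f$ varies by at most $\tau/2$. Suppose $|\nabla f-w_j|>\tau$ somewhere in a cube. Then one fixed directional derivative of $f-\ell_j$ is at least $\tau/2$ throughout that cube, so $\{|f-\ell_j|\le t\}$ has probability at most $C_\tau t$ there. Therefore
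$$\mathbb P(|\nabla f-w_z|>\tau)\le C_\tau Kt+\varepsilon^2/t^2 .$$
With $t=(\varepsilon^2/K)^{1/3}$, the right side is $O_\tau((K\varepsilon)^{2/3})$. It tends to zero by Theorem 3.2.

*Part 2.* Here $\varepsilon_K^\star\asymp1/K$. Apply Theorem 3.2 with $\varepsilon\asymp\delta^2\asymp1/K$ to obtain the first models. Round $f$ to $K$ equally spaced constants to obtain the second.

*Part 3.* Rounding to constants shows that an $A$-optimal model has $K\varepsilon\le CA$. With $\pi_0$ and $T$ as in A.1, Lemma A.2 gives
$$\mathbb P(|\nabla f-v_z|>t)\ge\tfrac34\pi_0-CKT\varepsilon\,t^{r-2}.$$
Take $t=cA^{-1/(r-2)}$ with $c$ small. □

## B The Product Law

The idea is that an accurate model uses many experts in each small cube, and these experts report nearly the same vector. A small random subset of the reported vectors therefore still describes the gradient.

**Lower bound in Theorem 3.4.** We may assume $p\ge2$, since otherwise $\alpha_m=1$. Split $\Omega$ into cubes of side $h=1/\lceil2L\sqrt p/\tau\rceil\ge\tau/(3L\sqrt p)$. Within a cube, the gradient varies by at most $\tau$, the Hessian by at most $m/2$, and the density by a factor of at most $2$. Call a cube *good* if it contains an $m$-curved point. The other cubes have total probability at most $\alpha_m$.

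On a good cube $B$, either $f$ or $-f$ is $(m/2)$-strongly convex along all translates of some plane $E$. The projection of $B$ onto $E^\perp$ is a zonotope. Its volume is $h^{p-2}$ times the sum of the moduli of the $\binom p2$ maximal minors of a matrix with orthonormal rows. By Cauchy–Binet and Cauchy–Schwarz, this is at most $ph^{p-2}$. Lemma A.1 and Fubini now give, for every affine $\ell$,
$$\mathbb P(|f-\ell|\le\varepsilon\mid X\in B)\le\gamma:=\frac{32\pi p\varepsilon}{mh^2}\le\frac{288\pi p^2L^2\varepsilon}{m\tau^2}.\tag{4}$$

Take a model with $K=K_\alpha(\varepsilon,\delta)$ experts. Call $x$ *served* if its assigned expert meets both tolerances at $x$. Let $n_B$ be the number of experts that serve some point of $B$. By (4), the served points of a good cube have probability at most $n_B\gamma\,\mathbb P(B)$. Summing over good cubes gives $K\gamma\ge1-\alpha-\alpha_m>\eta$.

Draw $M=\lceil K\gamma/\eta\rceil\le2K\gamma/\eta$ experts uniformly with replacement. Say that $B$ is *missed* if none of its $n_B$ experts is drawn. For $n_B\ge1$, this has probability at most $e^{-Mn_B/K}\le K/(Mn_B)$. The expected mass of served points in missed good cubes is therefore at most
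$$\sum_{B\ \mathrm{good},\ n_B\ge1}n_B\gamma\,\mathbb P(B)\,\frac K{Mn_B}\le\eta .$$

Fix a draw for which this mass is at most $\eta$. If a drawn expert $j$ serves a point of $B$, then $|\nabla f-v_j|\le\delta+\tau$ on all of $B$. Hence $Q_{\alpha'}(\delta+\tau)\le M\le2K\gamma/\eta$. Substituting (4) proves the bound.

**Upper bound.** Let $S$ attain $Q_\alpha(\delta)$. For $v\in S$, Taylor's theorem shows that $F=f-v^\top x$ varies by at most $\delta\sqrt p+Lp/2$ on $\{|\nabla f-v|\le\delta\}$. Cover this range by intervals of length $2\varepsilon$, and use their midpoints as intercepts for the slope $v$.

If $\nabla^2f\succeq mI$, then $0\le F-\min_\Omega F\le|\nabla F|^2/(2m)$. The range to be covered then has length at most $\delta^2/(2m)$. □

## C The High-Dimensional Bound

Constants here are absolute. Let $\mathcal Lg=\nabla\Psi\cdot\nabla g-\Delta g$. We use three standard facts, valid when $\nabla^2\Psi\succeq I$ (Bakry et al., 2014):

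- **Concentration:** $\mathbb Ee^{g-\mathbb Eg}\le e^{\lambda^2/2}$ for $\lambda$-Lipschitz $g$.
- **Poincaré inequality:** $\operatorname{Var}g\le\mathbb E|\nabla g|^2$.
- **Bochner identity:** $\mathbb E(\mathcal Lg)^2=\mathbb E\|\nabla^2g\|_{\mathrm F}^2+\mathbb E[\nabla g^\top\nabla^2\Psi\,\nabla g]$.

We also use **Pierce's lemma**: a real random variable $\xi$ has an $n$-point quantizer with $L^2$ error at most $C\|\xi-\mathbb E\xi\|_4/n$ (Graf & Luschgy, 2000, Section 6).

Subtract a common linear function from $f$ and the experts, and shift the $v_j$ accordingly, so that $\mathbb E\nabla f=0$. Applying the Poincaré inequality to $g$ and to $(g-\mathbb Eg)^2$ gives $\|g-\mathbb Eg\|_4\le3\|\nabla g\|_4$. Each $\partial_if$ is centered and $L$-Lipschitz. For a unit vector $e$, the function $e\cdot\nabla\Psi$ is centered and $\beta$-Lipschitz. Together with Jensen's inequality and the Bochner identity, these facts give
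$$s^2\le V\le pL^2,\quad\|\nabla f\|_4\le3L\sqrt p,\quad\|e\cdot\nabla\Psi\|_4\le3\beta,\quad\|\mathcal Lf\|_2\le\sqrt{2\beta p}\,L.\tag{5}$$
In particular $\|f-\mathbb Ef\|_4\le9L\sqrt p$. Pierce's lemma yields $\varepsilon_K^\star\le CL\sqrt p/K$.

### C.1 Concentration of the gradient on a thin slab

**Lemma C.1.** *Let $\Lambda=C\beta L\sqrt p/s^2$ with $C$ large enough. For every affine $\ell$, every $u\in\mathbb R^p$ and every $t>0$,*
$$\mathbb E\big[e^{u\cdot\nabla f}\,\mathbf 1\{|f-\ell|<t\}\big]\le\Lambda t\,e^{3L^2|u|^2}.$$

*Proof.* We use a weighted form of the integration by parts that bounds densities in Malliavin calculus (Nualart, 2006). Put $F=f-\ell$ and $W=e^{u\cdot\nabla f}$. Then $\|W\|_4\le e^{2L^2|u|^2}$ and $|\nabla W|\le L|u|W$.

For $\zeta>0$, let $Z=W\nabla F/(|\nabla F|^2+\zeta)$. Let $\psi$ be truncation to $[-t,t]$. All functions involved grow at most exponentially, while the density has Gaussian decay. Integration by parts therefore gives
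$$\mathbb E\big[\mathbf 1\{|F|<t\}\,\nabla F\cdot Z\big]=\mathbb E\big[\psi(F)(\nabla\Psi\cdot Z-\operatorname{div}Z)\big].$$
Expand the divergence, use $|\psi|\le t$, and let $\zeta\downarrow0$. Since $\nabla F\ne0$ almost surely,
$$\mathbb E\big[W\mathbf 1\{|F|<t\}\big]\le t\,\mathbb E\Big[W\Big(\frac{|\mathcal LF|+2L}{|\nabla F|^2}+\frac{L|u|}{|\nabla F|}\Big)\Big].\tag{6}$$

Write the slope of $\ell$ as $w=|w|e$ with $|e|=1$. Since $|w|\le|\nabla f|+|\nabla F|$,
$$|\mathcal LF|\le|\mathcal Lf|+|e\cdot\nabla\Psi|\,|\nabla f|+|e\cdot\nabla\Psi|\,|\nabla F| .$$
Apply Hölder's inequality with exponents $(4,2,4)$, using (5) and Assumption 3. The right side of (6) is at most
$$Ct\,e^{2L^2|u|^2}\Big(\frac{\beta L\sqrt p}{s^2}+\frac{\beta+L|u|}{s}\Big).$$
Finally, $s\le L\sqrt p$ and $1+L|u|\le2e^{L^2|u|^2}$. □

### C.2 Proof of Theorem 3.5

Lemma C.1 with $u=0$ shows that $\varepsilon>0$. Apply the lemma to $\ell_j$ with $u=v_j/(6L^2)$, for which
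$$u\cdot\nabla f-3L^2|u|^2=\frac{|\nabla f|^2-|\nabla f-v_j|^2}{12L^2}.$$
Using $e^{-|y|/\varepsilon}=\int_0^\infty\mathbf 1\{|y|<\varepsilon t\}e^{-t}\,dt$, we obtain $\mathbb Ee^{H_j}\le\Lambda\varepsilon$, where
$$H_j=\frac{|\nabla f|^2-|\nabla f-v_j|^2}{12L^2}-\frac{|f-\ell_j|}{\varepsilon}.$$
For any router, $e^{H_z}\le\sum_je^{H_j}$. Jensen's inequality and $\mathbb E|f-\ell_z|\le\varepsilon$ give
$$K\Lambda\varepsilon\ge\mathbb Ee^{H_z}\ge\exp\Big(\frac{V-\delta^2}{12L^2}-1\Big).$$
Since $\Lambda=C\beta\kappa^2/(L\sqrt p)$, this is the stated lower bound.

For an $A$-optimal model it implies $V-\delta^2\le12L^2\log(C\beta\kappa^2A)$. Divide by $V\ge s^2=pL^2/\kappa^2$. □

### C.3 Examples for Assumption 3

Let $X\sim N(0,I_p)$, and suppose $|\nabla f(x)-\nabla f(y)|\ge m|x-y|$ for all $x,y$. The image of $\nabla f$ is then open and closed, so every $w$ equals some $\nabla f(x_0)$. A noncentral chi-square variable stochastically dominates the central one. Hence, for $p\ge9$,
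$$\mathbb E|\nabla f-w|^{-8}\le m^{-8}\,\mathbb E|X|^{-8}\le m^{-8}(p-8)^{-4},$$
and we can take $\kappa\le3L/m$.

For $f=\sum_i\cos x_i$, we have $\sup_a\mathbb P(|\sin X_1-a|\le t)\le C\sqrt t$. By independence, $\mathbb Ee^{-\lambda|\nabla f-w|^2}\le(1+c\lambda)^{-p/4}$ for all $\lambda\ge0$. Integrating against $\lambda^3\,d\lambda/6$ gives $\mathbb E|\nabla f-w|^{-8}\le Cp^{-4}$ for $p\ge17$.

## D The Exact Constant for the Paraboloid

*Proof of Proposition 4.1.* By the scalar case of Zador's theorem (Graf & Luschgy, 2000, Theorem 6.2), the best $K$-point quantizer of $|X|^2$ has squared error asymptotic to $(\int q^{1/3})^3/(12K^2)$. This gives the upper bound, with zero slopes.

For the lower bound, let $\chi:(0,\infty)\to[0,1]$ be continuous, nonzero and compactly supported. Put $t(x)=\chi(|x|^2)\,q(|x|^2)^{-1/3}$. Let $\rho$ be the Gaussian density and $\omega$ the area of the unit sphere. Since $q(|x|^2)=\omega\rho(x)|x|^{p-2}/2$,
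$$\rho\,t^3\le(2/\omega)|x|^{2-p}.\tag{7}$$
We claim that, as $h\to0$,
$$\sup_\ell\ \mathbb E\big(h^2t^2-(f-\ell)^2\big)_+\le\tfrac43h^3(1+o(1)).\tag{8}$$

Write $f-\ell=|x-a|^2-b$. Use coordinates $x=a+\sqrt\xi\,\theta$, so that $dx=\frac12\xi^{(p-2)/2}\,d\xi\,d\theta$. The integrand vanishes unless $|\xi-b|\le h\|t\|_\infty$. We may therefore assume that $R_0^2:=b+h\|t\|_\infty$ is positive.

On the support of the integrand, $\xi\le R_0^2$, and $x$ lies within $(2h\|t\|_\infty)^{1/2}$ of $a+R_0\theta$. Let $\rho_h$ and $t_h$ be the suprema of $\rho$ and $t$ over balls of that radius. Integrating in $\xi$ bounds the expectation by
$$\tfrac43h^3\cdot\tfrac12R_0^{p-2}\int(\rho_ht_h^3)(a+R_0\theta)\,d\theta .$$
For small $h$, the function $t_h$ is supported in a fixed compact annulus. By uniform continuity, (7) holds for $\rho_ht_h^3$ with an extra factor $1+o(1)$. By Newton's shell theorem, the average of $|x|^{2-p}$ over the sphere of radius $R_0$ about $a$ equals $\max\{R_0,|a|\}^{2-p}\le R_0^{2-p}$. This proves (8).

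For any $K$ experts, we have pointwise
$$\min_j(f-\ell_j)^2\ge h^2t^2-\sum_j\big(h^2t^2-(f-\ell_j)^2\big)_+ .$$
Let $J=\mathbb Et^2=\int\chi^2q^{1/3}$ and $h=J/(2K)$. Taking expectations and using (8),
$$\liminf_{K\to\infty}K^2(\varepsilon_K^\star)^2\ge\frac{J^3}4-\frac{J^3}6=\frac{J^3}{12}.$$
Letting $\chi\uparrow1$ completes the proof. □
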